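# Discovering Repeated Structure in Sparse Reward Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-conditioned Hierarchical Reinforcement Learning (HRL) gains efficiency by sharing data between identical sub-tasks, but existing guarantees assume that the learner is told which sub-tasks are identical. We remove this assumption. A task is a known map of $m$ rooms with $d$ state-action pairs each, and every room is a copy of one of $L$ unknown rooms. The assignment of rooms to types is hidden, and different types may be arbitrarily similar. Ignoring the repetition costs regret $\sqrt{mdK}$ over $K$ episodes. We prove that on every map, for all but a $1/K$ fraction of the assignments, regret $\sqrt{(m+d)K}$ is achievable. For worst-case assignments, the minimax regret is $\sqrt{(m+Wd)K}$, where $W$ is the width of the near-optimal part of the map. Both rates are tight up to a polynomial in $L$ and $\log K$, once $K$ exceeds a polynomial in $md$.

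## 1 INTRODUCTION

This work concerns long goal-based tasks assembled from a few recurring sub-tasks, such as mazes built from a few kinds of room. Drappo et al. (2025) observed that a sparse reward ties the two levels of such a task together: the value of a low-level policy is the probability of the intended high-level transition. Their algorithm, GHRL, gains most when low-level Markov Decision Processes (MDPs) repeat. To exploit this, it is given the function $\phi$ that says which low-level MDP sits at each high-level state. Is the gain due to the repetition, or to being told about it? Lower bounds for monolithic learners do not answer this question, because they are proved on instances without such repetition.

Discovering $\phi$ faces two obstacles. First, learning each room and then comparing the rooms already costs as much as ignoring the hierarchy. Rooms must be grouped while each is far too poorly sampled to be learned alone. Second, the high-level policy decides which rooms are seen. A good room that is mistaken for a mediocre one may be avoided, and the mistake may never be corrected.

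Our main result is that the repetition almost always suffices. On every map, and for nearly every $\phi$, the product of the number of rooms and their size can be replaced by the sum (Theorem 4.1). We also determine the cost of the exceptional assignments (Theorem 4.2), and we prove matching lower bounds (Theorem 4.3). No separation between types is assumed, and the bounds contain no term linear in $K$.

## 2 RELATED WORK

The guarantees of Wen et al. (2020), Drappo et al. (2025) and Jonsson et al. (2026) all take the sharing of dynamics as given. Asadi et al. (2019) estimate an unknown equivalence between state-action pairs, and demonstrate the resulting gain in regret experimentally. In multi-task RL, Brunskill and Li (2013) and Nguyen and Mehta (2023) cluster tasks under a separation assumption.

The closest work is on context-lumpable bandits (Lee et al., 2023; Lu and Zhang, 2026), where the complexity is additive in the numbers of contexts and arms. We borrow from Lee et al. the strategy of splitting a group until it is homogeneous, without ever separating equal contexts. In their model a room would be a single state, and the environment would choose the rooms. For linear bandits with a shared low-rank representation, the per-task regret of Hu et al. (2021) still grows with the dimension. Yang et al. (2022) remove this dependence under further assumptions. In both papers the learner has no choice among tasks. To our knowledge, no previous regret bound shows a gain from hidden repetition in HRL.

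Our proofs use several known ideas:

- Gap-weighted exploration with an induction over phases (Agarwal et al., 2014; Simchi-Levi and Xu, 2022).
- The determinant potential (Abbasi-Yadkori et al., 2011).
- Minimum-distance selection (Devroye and Lugosi, 2001).
- Description-length bounds for adaptively selected data (Dwork et al., 2015).

Lemma C.1 is related in spirit to the noisy power method (Hardt and Price, 2014) and to bandit phase retrieval (Lattimore and Hao, 2021).

## 3 PROBLEM SETTING

We describe the two levels of the hierarchy, give an example, and then state the objective and the assumptions.

### 3.1 Low-level MDPs

A *room* is a low-level MDP together with its entry state and sub-goal. All rooms have the same $S$ ordered states and $A\ge2$ actions, and we set $d=SA$. A visit starts in the first state. Each transition leads to a later state, to *success*, or to *failure*. A room with $S_l$ states and horizon $H_l$ takes this form with $S=S_lH_l$.

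There are $m$ rooms and a *library* of $L\le m$ kernels $P^1,\dots,P^L$. Room $j$ has *type* $\phi(j)\in[L]$ and kernel $P_j=P^{\phi(j)}$. A low-level policy $\pi$ succeeds in room $j$ with probability $v_j^\pi$. We write $v_j=\max_\pi v_j^\pi$ and $\mathrm{gap}_j(\pi)=v_j-v_j^\pi$, and use the same notation for any kernel.

### 3.2 The High-Level MDP

The *map* is a directed acyclic multigraph whose edges are the rooms. A *route* $y$ is a path from the start to the goal, and a *plan* is a route with a policy for each of its rooms. Success in a room moves the agent along that edge. Failure ends the episode, which is the convention under which GHRL plans and collects data. The only reward is $1$ at the goal. Let

$$V(y)=\prod_{j\in y}v_j,\qquad V^*=\max_yV(y),\qquad g(y)=\log\frac{V^*}{V(y)}.$$

Thus $V^*$ is the optimal value of the whole MDP.

A room is *competitive* if it lies on a route with $g(y)\le1/(4m)$. The *width* $W$ is the least number of routes, made of competitive rooms, that cover all competitive rooms.

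### 3.3 A Simple Example

A *corridor* of $m$ consecutive rooms has $W=1$. A sequence of stages, each offering two parallel rooms, has exponentially many routes but $W\le2$. A *star* of $m$ parallel rooms from the start to the goal can have $W=m$.

### 3.4 Learning with Hidden Repetition

The learner knows the map, $S$, $A$, $L$ and $K$, and observes its current room and state. It knows neither the library nor $\phi$.

**Regret.** If $r_k$ is the reward of episode $k$, the regret is $R(K)=KV^*-\mathbb E\sum_{k\le K}r_k$.

**Assumption 1:** $V^*\ge1/2$.

**Assumption 2:** $K\ge(md)^{C_0}$, for a sufficiently large absolute constant $C_0$.

## 4 MAIN RESULT

Algorithm 1 outlines the method. A warm-up makes the value of each relevant room approximately linear in an unknown vector of dimension at most $d$. The learner then searches for *probes*, which are scalar statistics that tell types apart. Finding a probe costs about $d$ measurements, spread over many rooms. Applying it costs about one measurement per room. This accounts for the sum $m+d$.

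**Algorithm 1** HRL with hidden repetition

```
1: Warm up, discard clearly bad routes, and linearise          (App. B)
2: for accuracies ε that halve from phase to phase do
3:     choose a log-barrier distribution over routes           (App. D.2)
4:     form sets of rooms by their probability of being visited
5:     for each set, from coarse to fine tolerance do
6:         pool the rooms' data to find candidate models       (Prop. C.2)
7:         sort the rooms among the candidates                 (Lemma C.3)
8: Play the best estimated plan in the remaining episodes
```

The next two theorems use different versions of lines 3–6. Throughout, $C$ and $c$ denote positive absolute constants.

**Theorem 4.1.** *For every map, and all $S,A,L,K$ satisfying Assumption 2, there are an algorithm and a set $\Phi\subseteq[L]^m$ with $|\Phi|\ge(1-1/K)L^m$ such that the following holds. For every $\phi\in\Phi$ and every library satisfying Assumption 1,*

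$$R(K)\le(L\log K)^C\sqrt{(m+d)K}.$$

The set $\Phi$ does not depend on the library. The bound therefore holds with probability at least $1-1/K$ when types are drawn uniformly, even if an adversary then chooses the kernels.

**Theorem 4.2.** *Under Assumptions 1 and 2, there is an algorithm that does not know $W$ and that satisfies, for every library and every $\phi$,*

$$R(K)\le(L\log K)^C\sqrt{(m+Wd)K}.$$

**Theorem 4.3.** *Let $K\ge md$. For every algorithm:*

*(a) On the corridor with $L=2$, there is a library for which the average of $R(K)$ over all $\phi$ is at least $c\sqrt{(m+d)K}$.*

*(b) For each $W\le m$, some instance with at most three types and width at most $W$ has $R(K)\ge c\sqrt{(m+Wd)K}$.*

*(c) On the corridor with $L=m$, some instance has $R(K)\ge c\sqrt{mdK}$.*

*All these instances satisfy Assumption 1.*

The upper bounds are proved in Appendices A–D and the lower bounds in Appendix E.

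## 5 DISCUSSION

A monolithic algorithm attains regret $\sqrt{mdK}$ for large $K$, up to logarithms (Zhang et al., 2021). By Theorem 4.3(c), this cannot be improved without repetition. Omitting factors polynomial in $L$ and $\log K$ in the last two rows, the optimal rates are as follows.

| Structure | Regret | Ratio to monolithic |
|---|---|---|
| Unrelated rooms | $\sqrt{mdK}$ | $1$ |
| Hidden repetition, worst-case $\phi$ | $\sqrt{(m+Wd)K}$ | $\sqrt{1/d+W/m}$ |
| Hidden repetition, typical $\phi$ | $\sqrt{(m+d)K}$ | $\sqrt{1/d+1/m}$ |

In the worst case, repetition in series can be exploited but repetition in parallel cannot. On a star, one exceptional room can hide among many ordinary ones, and the monolithic rate returns. Theorem 4.1 shows that such arrangements are rare on every map.

On a corridor, the bound for GHRL (Drappo et al., 2025, Corollary 4.2) is of order $\sqrt{LmdK}$, plus a term linear in $K$ whenever optimal low-level policies can fail. For bounded $L$, our bound has better dependence on $m$, $d$ and $K$, although our learner is not given $\phi$.

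## 6 CONCLUSION

A learner can benefit from repeated sub-tasks without being told which ones repeat, and we have determined the optimal rates for typical and for worst-case assignments. The results are statistical. Our algorithms use exhaustive search, and we have not optimised the exponents $C$ and $C_0$. We also rely on rooms sharing their local coordinates and on failure ending the episode. An efficient algorithm, the exact dependence on $L$, and recovery after a missed sub-goal remain open.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., and Schapire, R. (2014). Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*.

Asadi, M., Talebi, M. S., Bourel, H., and Maillard, O.-A. (2019). Model-based reinforcement learning exploiting state-action equivalence. arXiv:1910.04077.

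Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.

Brunskill, E. and Li, L. (2013). Sample complexity of multi-task reinforcement learning. *UAI*.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Drappo, G., Robert, A., Restelli, M., Faisal, A. A., Metelli, A. M., and Pike-Burke, C. (2025). Efficient exploitation of hierarchical structure in sparse reward reinforcement learning. *AISTATS*.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.

Hardt, M. and Price, E. (2014). The noisy power method: A meta algorithm with applications. *NeurIPS*.

Hu, J., Chen, X., Jin, C., Li, L., and Wang, L. (2021). Near-optimal representation learning for linear bandits and linear RL. *ICML*.

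Jonsson, A., Kaufmann, E., Tedeschi, G., and Steccanella, L. (2026). Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294.

Lattimore, T. and Hao, B. (2021). Bandit phase retrieval. *NeurIPS*.

Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T., and Szepesvári, C. (2023). Context-lumpable stochastic bandits. *NeurIPS*.

Lu, C. and Zhang, Z. (2026). Optimal online regret for context-lumpable bandits. arXiv:2610.18258.

Nguyen, Q. and Mehta, N. A. (2023). Adversarial online multi-task reinforcement learning. arXiv:2301.04268.

Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*.

Wen, Z., Precup, D., Ibrahimi, M., Barreto, A., Van Roy, B., and Singh, S. (2020). On efficiency in hierarchical reinforcement learning. *NeurIPS*.

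Yang, J., Lei, Q., Lee, J. D., and Du, S. S. (2022). Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664.

Zhang, Z., Ji, X., and Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.

## A NOTATION AND USEFUL DEFINITIONS

Let $\ell=\log K$. The notation $\tilde O$ hides a factor $(L\ell)^C$. The symbol $\mathsf p$ denotes a known quantity of size at most $(md\ell)^C$, which may change from line to line. By Assumption 2, every $\mathsf p$ below is at most $K^{1/1000}$.

We use polynomially many (in $K$) concentration bounds, each failing with conditional probability at most $e^{-c\ell^2}$. Their failures add $O(1)$ to the regret, so we state their conclusions without qualification.

Low-level policies are mixtures of deterministic policies. Hence values are affine in $\pi$, and so is the probability $q^\pi(x)$ of visiting a state-action pair $x$. Let $H_\pi(P,P')$ be the Euclidean distance between the square roots of the trajectory laws of $\pi$ under $P$ and $P'$. It bounds their total variation distance, and Cauchy–Schwarz gives

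$$|\mathbb E_PZ-\mathbb E_{P'}Z|\le H_\pi(P,P')\sqrt{2\mathbb E_PZ^2+2\mathbb E_{P'}Z^2}.\tag{1}$$

**Definition 1.** *Let $u,\hat u$ be functions on the same set, with gaps $g=\max u-u$ and $\hat g=\max\hat u-\hat u$. We call $\hat u$ $E$-faithful to $u$ if $|\hat u-u|\le g/4+E$ everywhere.*

Directly from the definition,

$$|\max\hat u-\max u|\le E,\qquad \hat g\le\tfrac54g+2E,\qquad g\le2\hat g+3E.\tag{2}$$

A partition of a set of rooms is *safe* if it never separates rooms of the same type. A safe partition has at most $L$ parts.

**Lemma A.1.** *Suppose each room has a vector that depends only on its type and is estimated within $e$ in the sup norm. Link two rooms if their estimates are within $4e$. The connected components form a safe partition, and true vectors in one component differ by at most $6Le$. A new room whose type is already present is placed correctly by its nearest stored estimate.*

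*Proof.* Estimates for equal types are within $2e$. Linked rooms have true vectors within $6e$, and two types in a component are joined by fewer than $L$ links. A new estimate is within $2e$ of a stored estimate of its type, and hence more than $2e$ from every other component. □

## B WARM-UP AND LINEARISATION

**Lemma B.1.** *With regret at most $4\sqrt K$, the learner finds a union of routes $J$ that includes an optimal route, and a safe partition of $J$ into classes. Each class comes with a kernel $Q$ and a compact convex set of policies $\Pi_Q$. They satisfy:*

*(i) For each room $j$ of the class, $\Pi_Q$ contains an optimal policy. For $\pi\in\Pi_Q$, both $\mathrm{gap}_Q(\pi)$ and $H_\pi(P_j,Q)$ are at most $\mathsf p/\sqrt K$.*

*(ii) Every route inside $J$ has $g(y)\le\mathsf p/\sqrt K$.*

*(iii) The classes are induced by a partition of $[L]$ into labels. Each label has a nominal value in $\{0,1/K,\dots,1\}$, and $J$ is a fixed function of the nominal values of the $m$ rooms.*

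*Proof.* **Exploration.** Treat all $md$ pairs as distinct, with counts $N(x)$ and empirical kernels $\hat P_j$. For a plan $\pi$, let $U^\pi=\sum_xq^\pi(x)/(1+N(x))$. Hats denote quantities in the empirical model.

By Bernstein's inequality, the squared Hellinger error at $x$ is at most $\mathsf p/(1+N(x))$. Replace the kernels one state at a time in topological order and use the triangle inequality. This gives $H_\pi^2\le\mathsf p\min(U^\pi,\hat U^\pi)$, both for plans and within a single room. Moreover, $\sqrt{\mathbb EZ}$ and $\sqrt{\hat{\mathbb E}Z}$ differ by at most $H_\pi\sqrt{\max Z}$ for $Z\ge0$. Hence, for some $\Gamma=\mathsf p$,

$$|\hat V^\pi-V^\pi|\le\sqrt{\Gamma U^\pi},\qquad U^\pi/\Gamma\le\hat U^\pi\le\Gamma U^\pi.$$

The realised sum of $1/(1+N(x))$ over all visits is at most $md(1+\ell)$. By Freedman's inequality, we may thus also assume $\sum_kU_k^{\pi_k}\le\Gamma$ for the plans $\pi_k$ played.

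For $\lfloor K/\Gamma^4\rfloor$ episodes, play the maximiser of $\hat V+\beta\hat U$, where $\beta=\sqrt K/\Gamma^2$. Since $\sqrt{\Gamma U}\le\beta U/(2\Gamma)+\Gamma^2/\beta$, every plan $\pi$ satisfies

$$\mathrm{gap}(\pi_k)+\frac{\beta}{2\Gamma}U_k^\pi\le\mathrm{gap}(\pi)+2\beta\Gamma U_k^{\pi_k}+\frac{2\Gamma^2}{\beta},$$

where $\mathrm{gap}(\pi)=V^*-V^\pi$. Summing over $k$ with $\pi$ optimal bounds the regret by $4\sqrt K$. As $U_k^\pi$ decreases in $k$, the same sum for general $\pi$ shows that, at the end,

$$U^\pi\le\mathsf p\big(1/K+\mathrm{gap}(\pi)/\sqrt K\big).\tag{3}$$

In particular, $\hat V$ is $(\mathsf p/\sqrt K)$-faithful to $V$.

**Classes.** For a large $T$ fixed below, let $J_0$ contain the rooms on plans with estimated gap at most $T/\sqrt K$. By (2), $J_0$ contains every route with $V^*-V(y)\le T/(2\sqrt K)$. Each $j\in J_0$ lies on a plan of gap at most $3T/\sqrt K$, which reaches $j$ with probability at least $1/4$. Substituting any policy $\pi$ for room $j$ in this plan and using (3), we get

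$$H_\pi(P_j,\hat P_j)\le e_0+\frac{\mathrm{gap}_j(\pi)}{100m},\qquad e_0=\mathsf p_0\sqrt{T/K},\tag{4}$$

where $\mathsf p_0$ does not depend on $T$. Fix $T=\mathsf p$ large enough that $24m^2e_0\le T/(2\sqrt K)$.

Call a kernel *plausible* for $j$ if it satisfies (4) in place of $P_j$, with its own gap. Link rooms of $J_0$ that share a plausible kernel, and take the components as classes. This partition is safe. Let $Q$ be the empirical kernel of any room in the class.

For $j$ in the class, a chain of at most $2m$ steps, alternating between empirical and plausible kernels, joins $Q$ to $P_j$. In one step the optimal value changes by at most $e_0$. Also $H_\pi\le2e_0+G/(50m)$, where $G$ is the gap of $\pi$ at either end. So the gap grows in one step to at most $(1+1/(50m))G+3e_0$, and it stays below $2\,\mathrm{gap}_Q(\pi)+12me_0$. Summing over the chain,

$$H_\pi(P_j,Q)\le5me_0+\mathrm{gap}_Q(\pi)/4.$$

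By (2), $|v_j-v_Q|\le5me_0$, and (i) holds for $\Pi_Q=\{\pi:\mathrm{gap}_Q(\pi)\le15me_0\}$.

**Pruning.** The types in a class form one label, whose nominal value is $v_Q$ rounded. Each type absent from $J_0$ forms its own label, with its true value rounded. The product of the nominal values along a route is then within $6m^2e_0$ of $V(y)$.

Let $J$ be the union of the routes whose product is within $12m^2e_0$ of the largest. These routes include an optimal one and have $V^*-V(y)\le24m^2e_0$. They therefore lie in $J_0$, so the learner can compute $J$. This proves (iii).

Finally, give room $j$ the length $-\log v_j$. Its *reduced length* is this length plus the distance to the goal from its head, minus the distance from its tail. Reduced lengths are nonnegative and sum to $g(y)$ along a route. Each room of $J$ has reduced length at most $\mathsf p/\sqrt K$, which gives (ii). □

From now on we use only routes in $J$ and policies in the sets $\Pi_Q$. Every such plan succeeds with probability at least $1/3$. For a room $j$ in the class of $Q$, set $\nu_j=\nu=2(1-v_Q)+1/m$. Rooms of $J$ are competitive, and the reduced-length argument gives $g(y)\le1/4$ on any route of competitive rooms. Since $1-v\le-\log v$,

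$$\sum_{j\in y}\nu_j\le3\quad\text{for routes }y\text{ in }J,\qquad\sum_{j\in J}\nu_j\le3W.\tag{5}$$

**Lemma B.2.** *Each class has known weights $\omega^\pi(x)\in[0,1]$ on at most $d$ coordinates. They are affine in $\pi\in\Pi_Q$ and satisfy $\sum_x\omega^\pi(x)\le\nu$. Each room has a vector $\theta_j$, depending only on its type, such that $\|\theta_j\|_\infty\le K^{-0.4}$ and*

$$u_j(\pi):=v_Q^\pi+\langle\omega^\pi,\theta_j\rangle\quad\text{satisfies}\quad|u_j(\pi)-v_j^\pi|\le\mathsf pK^{-0.525}.\tag{6}$$

*A read of length $b\ge\sqrt K$ consists of $b$ visits to room $j$ with one policy $\pi$. For each $x$ and any chosen $w_x\in[K^{-1/4},\omega^\pi(x)]$, it returns an unbiased estimate of $\theta_j(x)$. These estimates are independent, and their laws depend only on the type, $x$, $b$ and $w_x$. A fixed linear combination of such estimates, with coefficients $\gamma_x$, has error at most $\ell\big(\sum\gamma_x^2/(bw_x)\big)^{1/2}$.*

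*Proof.* Let $f$ be the optimal value function of $Q$. For $x=(s,a)$ with successor $s'$, let

$$\xi_x=\mathbb 1\{x\text{ visited}\}\big(f(s')-Q(x)f\big),\qquad G=\sum_{x\text{ visited}}\big(f(s)-Q(x)f\big)\in[0,S].$$

Then $\mathbb 1\{\text{success}\}=v_Q-G+\sum_x\xi_x$. Under $Q$, the $\xi_x$ are centred and orthogonal, and $\mathbb E_QG=\mathrm{gap}_Q(\pi)$.

Keep the coordinates with $\max_{\pi\in\Pi_Q}q_Q^\pi(x)\ge K^{-1/20}$, and define

$$\sigma_x^2=\mathrm{Var}_{Q(x)}f+K^{-1/20},\qquad\omega^\pi(x)=q_Q^\pi(x)\sigma_x^2,\qquad\theta_j(x)=\frac{(P_j(x)-Q(x))f}{\sigma_x^2}.$$

For a kept $x$, apply (1) to $\xi_x$ under the policy most likely to visit $x$. This gives $|(P_j(x)-Q(x))f|\le\mathsf pK^{-0.475}$, and hence the bound on $\theta_j$. The same argument, with $(f-Q(x)f)^2$ in place of $f$, gives $\mathrm{Var}_{P_j(x)}f\le\sigma_x^2$.

Three errors make up (6):

- The second moments of $G$ under both kernels are at most $\mathsf p/\sqrt K$, so (1) gives $|\mathbb E_jG-\mathbb E_QG|\le\mathsf pK^{-3/4}$.
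- For a dropped $x$, (1) gives $|\mathbb E_j\xi_x|\le\mathsf pK^{-0.525}$.
- For a kept $x$, $\mathbb E_j\xi_x=q_j^\pi(x)\sigma_x^2\theta_j(x)$. Replacing $q_j^\pi$ by $q_Q^\pi$ costs at most $\mathsf pK^{-0.9}$.

Orthogonality gives

$$\sum_xq_Q^\pi(x)\mathrm{Var}_{Q(x)}f=\mathbb E_Q\big(\mathbb 1\{\text{success}\}-v_Q+G\big)^2\le2(1-v_Q)+\mathsf p/\sqrt K,$$

so $\sum_x\omega^\pi(x)\le\nu$.

For a read, imagine the transitions from each pair drawn in advance. Average $(f(s')-Q(x)f)/\sigma_x^2$ over the first $\lceil bw_x/(2\sigma_x^2)\rceil$ transitions from $x$. All of them are observed, by a Chernoff bound. The average has variance at most $2/(bw_x)$, and its centred summands are at most $4/(bw_x)$ in size. Since $bw_x\ge K^{1/4}$, Bernstein's inequality gives the last claim. □

## C LEARNING FROM A SET OF ROOMS

Fix a class and a compact convex set $\Pi\subseteq\Pi_Q$. All reads in this section use policies in $\Pi$. A *round* is a collection of reads chosen together. Define the seminorm

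$$\|\delta\|_\Pi^2=\max_{\pi\in\Pi}\sum_x\omega^\pi(x)\delta(x)^2.$$

Coordinates with $\omega^\pi(x)\le dK^{-1/4}$ contribute at most $K^{-1.04}$ to this sum when $\|\delta\|_\infty\le2K^{-0.4}$. All our squared accuracies are at least $1/(\mathsf pK)$, so this contribution is negligible.

The first lemma finds a direction in which a population varies, when only certain sets of coordinates can be observed together. It finds a weak direction on a small random set of coordinates, and then repeatedly doubles that set.

**Lemma C.1.** *Let $t\le d$, and let $\mathcal F$ be a family of sets of at most $t$ coordinates, closed under taking subsets. Suppose the coordinates are partitioned into at most $2d/t$ blocks, each in $\mathcal F$. A query names two sets in $\mathcal F$ and draws a hidden index $i\in[R]$ with probability $p_i$, where $R\le L^2$. It returns vectors $Y,Y'$ on the two sets. Given $i$, their entries are independent, lie in $[-1,1]$, and have means $\mu_i(x)$.*

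*A probe is a vector $u$ with $\|u\|_2\le1$ and support in $\mathcal F$. Its strength is $\sum_ip_i\langle u,\mu_i\rangle^2$. If the largest strength $\kappa$ is at least $1/(128\ell^2)$, then $\tilde O(d)$ queries in $\tilde O(1)$ rounds produce $\tilde O(1)$ probes, one of which has strength at least $1/\tilde O(1)$.*

*Proof.* Let $\Psi u=(\sqrt{p_i}\langle u,\mu_i\rangle)_i\in\mathbb R^R$, so that the strength is $\|\Psi u\|^2$. As $\kappa\le t$, we can try all dyadic guesses with a capped budget, and assume that $\kappa$ is known within a factor $2$. Set $h_1=512R\ell^2$, and let $\gamma_0$ be the guess divided by $Ch_1\ell^2$.

Give each block an independent uniform mark in $[0,1]$. It is *active* at density $\rho$ if its mark is at most $\rho$. Let $h_0$ be the smaller of $t$ and the number of blocks. The density increases through the powers of two in $[1/h_0,1]$. A *$\rho$-probe* is a probe supported on at most $k=8\rho t$ coordinates of active blocks.

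**Measurements.** Take $N=\tilde O(t/\rho)$ with $N\ge R^2\ell^4k$. There are $\tilde O(\rho d/t)$ active blocks, so $N$ queries per active block cost $\tilde O(d)$ in total. Such a round measures either of the following, with error at most $CR\ell^2\sqrt{(\kappa+1)k/N}$:

(a) $\langle\Psi u,\Psi u'\rangle$, for one given $\rho$-probe $u'$ and all $\rho$-probes $u$;

(b) $\|\Psi u\|^2$, for all $\rho$-probes $u$ inside a single block.

For (a), query the support of $u'$ together with each block, and average $\langle u',Y\rangle Y'(x)$. This variable is bounded by $\sqrt k$ and has second moment at most $\kappa+1$. Apply Bernstein's inequality at each $x$, and use $\|u\|_1\le\sqrt k$.

For (b), name the block twice and average $\langle u,Y\rangle\langle u,Y'\rangle$. The empirical frequency of $i$ is within $\ell\sqrt{p_i/N}+\ell^2/N$ of $p_i$. Since $|\langle u,\mu_i\rangle|\le\min(\sqrt k,\sqrt{\kappa/p_i})$, this causes an error of at most $R\ell\sqrt{\kappa k/N}+R\ell^2k/N$. In particular, the empirical mean of $\langle u,\mu_i\rangle^2$ is at most $C(\kappa+1)$.

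Given the indices, the noises in $\langle u,Y\rangle$ and $\langle u,Y'\rangle$ are independent and $1$-sub-Gaussian. The remaining error consists of two sub-Gaussian cross terms and an average of sub-exponential products. It is at most $C\ell\sqrt{(\kappa+1)k/N}$, except with probability $e^{-2k\ell^2}$. This error is a quadratic form in $u$, so a union bound over $1/4$-nets of all supports, with at most $(Cd)^k$ points, proves (b).

**Procedure.** Maintain a list of probes, initially empty. Let $B$ be the matrix whose columns are their images under $\Psi$. At density $\rho$, set $\gamma=\gamma_0\rho$ and

$$\mathrm{loss}_\gamma(a)=\min_{\beta}\big(\|a-B\beta\|^2+\gamma\|\beta\|^2\big)=\gamma\,a^\top(BB^\top+\gamma I)^{-1}a.$$

The minimiser is $\beta(a)=(B^\top B+\gamma I)^{-1}B^\top a$, and $\gamma\|\beta(a)\|^2\le\mathrm{loss}_\gamma(a)\le\|a\|^2$.

Perform (b), and perform (a) for every probe that is on the list or joins it. Choose $N$ so that the errors are at most $\gamma/(100(R\ell^2+1))$. While the list has at most $R\ell^2$ members, the plug-in estimate of $\beta(\Psi u)$ has error at most $(1+\|\beta(\Psi u)\|)/99$. For $u$ inside a block, the plug-in loss has error at most $(\gamma+\mathrm{loss}_\gamma(\Psi u))/100$.

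Append any $\rho$-probe whose estimated $\|\beta\|$ is at least $2$, or which lies inside a block and has estimated loss at least $2\gamma$. When none remains, double the density.

An appended probe has true loss at least $\gamma$, so it at least doubles $\det(I+BB^\top/\gamma)$. This determinant is at most $\mathsf p^R$. Thus there are at most $R\ell$ additions per density, and at most $R\ell^2$ overall. At the end of density $\rho$, every $\rho$-probe satisfies

$$\|\beta(\Psi u)\|\le3,\qquad\text{and}\qquad\mathrm{loss}_\gamma(\Psi u)\le3\gamma\ \text{ if }u\text{ lies inside a block.}\tag{7}$$

**A target.** Let $u^*$ have strength $\kappa$. Give each block meeting its support a weight: the squared norm of $u^*$ on the block, plus the size of its support there divided by $t$. These weights lie in $[1/t,2]$ and sum to at most $2$.

Group the blocks dyadically by weight. The restriction $u^\circ$ of $u^*$ to some group has an image $a^*=\Psi u^\circ$ with $\|a^*\|^2\ge\kappa/\ell^2$. If this group has $h$ blocks, then $h\le h_0$ and each has weight at most $4/h$.

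Let $u_1,\dots,u_h$ be the pieces of $u^\circ$ on these blocks. They are orthogonal. On their span, $\Psi$ has rank at most $R$ and operator norm at most $\sqrt\kappa$. Hence $\sum_i\|\Psi u_i\|^2\le4R\kappa/h$.

Let $\rho_0$ be the least power of two that is at least $\min(1,h_1/h)$. For $\rho\ge\rho_0$, let $u^\rho$ be the active part of $u^\circ$, and set $e_\rho=a^*-\Psi u^\rho/\rho$. Then $e_1=0$ and $\mathbb E\|e_\rho\|^2\le4R\kappa/(\rho h)$. By the Markov and Chernoff inequalities, both of the following hold with probability at least $1/2$:

- $\sum_{\rho\ge\rho_0}\|e_\rho\|^2\le32R\kappa/h_1\le\|a^*\|^2/16$.
- For each $\rho\ge\rho_0$, at most $2\rho h$ pieces are active, so $u^\rho/\sqrt{8\rho}$ is a $\rho$-probe.

**Tracking the target.** The square root of the loss is a norm, and each $\sqrt h\,u_i/2$ on an active block is a $\rho_0$-probe. Since $\rho_0h\le2h_1$, (7) gives at the end of density $\rho_0$

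$$\mathrm{loss}_\gamma(a^*)\le\big(\|e_{\rho_0}\|+4\sqrt{3\gamma h}\big)^2\le2\|e_{\rho_0}\|^2+192\gamma_0h_1.$$

Appending probes cannot increase the loss. For any eigenvalue $\lambda$ of $BB^\top$, we have $\frac{2\gamma}{\lambda+2\gamma}-\frac{\gamma}{\lambda+\gamma}\le\frac{\gamma\lambda}{(\lambda+\gamma)^2}$. So, by (7), doubling the density increases the loss by at most

$$\gamma\|\beta(a^*)\|^2\le\gamma\big(3\sqrt{8/\rho}+\|e_\rho\|/\sqrt\gamma\big)^2\le144\gamma_0+2\|e_\rho\|^2.$$

At the end, $\mathrm{loss}_{\gamma_0}(a^*)\le\|a^*\|^2/4+336\gamma_0h_1\le\|a^*\|^2/2$. Therefore $BB^\top$ has an eigenvalue of at least $\gamma_0$, and some listed probe has strength at least $\gamma_0/(R\ell^2)$. Repeating the procedure $\ell^2$ times gives the required confidence. □

**Proposition C.2.** *Take $M$ rooms of one class, and let $K/\mathsf p\le n\le\mathsf pK$. With $\tilde O(1)$ rounds and $\tilde O(n)$ visits per room, one can find a safe partition and a vector for each part. If $\hat\theta_j$ is the vector of the part containing $j$, then*

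$$\sum_j\|\theta_j-\hat\theta_j\|_\Pi^2\le\frac{M+d}{n}.$$

*Proof.* For a part with $M'$ rooms, let $\eta=(1+d/M')/(4Ln)$. We give a test that only makes safe splits, and that does split the part if $\mathbb E\|\theta_j-\theta_{j'}\|_\Pi^2>\eta$ for two independent uniform rooms $j,j'$ of the part.

**Locating the difference.** Suppose this inequality holds. Some ordered pair of types, with probability $\alpha$ and difference $\delta$, has $\alpha\|\delta\|_\Pi^2>\eta/L^2$. Call a set of coordinates *$w$-feasible* if some $\pi\in\Pi$ has $\omega^\pi\ge w$ on all of it.

Take a policy attaining $\|\delta\|_\Pi$. Discard the coordinates with $\omega^\pi<K^{-1/4}$ or $|\delta|<1/K$, and group the others dyadically by $\omega^\pi$ and $|\delta|$. This yields a $w$-feasible set $X$, whose size $t$ is a power of two, such that

$$\delta_0\le|\delta(x)|\le2\delta_0\ \text{ on }X,\qquad\alpha tw\delta_0^2\ge\frac{\eta}{CL^2\ell^2}.\tag{8}$$

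The test tries all dyadic $w$ and $t$, and all dyadic lengths $b\in[\sqrt K,\tilde O(1/\eta)]$. As blocks it takes a maximal family of disjoint $w$-feasible sets of size $\lceil t/2\rceil$. There are at most $2d/t$ blocks, and by maximality they cover at least half of $X$. Let $\mathcal F$ consist of the $w$-feasible sets of at most $t$ covered coordinates.

A query draws $j,j'$ uniformly. For each named set it makes a fresh read of length $b$ in each of the two rooms, with $w_x=w$. It multiplies the difference of the estimates by $\sqrt{bw}/(4\ell)$ and clips the result to $[-1,1]$. The hidden index is the pair of types. Before clipping, the noise is centred and at most $1/2$, except with probability $e^{-c\ell^2}$.

**Proposing probes.** The test runs both of the following searches.

The first search queries each block $\tilde O(t/(b\eta))$ times. If it sees $|Y(x)|=1$, it proposes the unit vector at one such $x$. For the pair that produced this observation, the unclipped mean at $x$ is at least $1/2$ in size, so the clipped mean is at least $1/4$ in size.

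This search succeeds when $\alpha t\le1$. Indeed, take $b$ with $\sqrt{bw}\,\delta_0/(4\ell)\in[2,4]$. By (8), $b\le\tilde O(\alpha t/\eta)$, so each block receives at least $\ell^2/\alpha$ queries. Our pair of types is then drawn on a block meeting $X$, and produces $|Y(x)|=1$.

The second search applies Lemma C.1, and succeeds when $\alpha t>1$. Take $b$ with $\alpha t\,bw\delta_0^2\in[1/2,1]$, so that $b\le\tilde O(1/\eta)$ by (8). For our pair, clipping on $X$ has a negligible effect, and the means are at least $1/(8\ell\sqrt{\alpha t})$ in size. The normalised sign vector of $\delta$ on the covered part of $X$ thus has strength at least $1/(128\ell^2)$.

In both cases $b\ge\sqrt K$, because $\delta_0\le2K^{-0.4}$. So some proposed probe $u$ has $|\langle u,\mu_{jj'}\rangle|\ge1/\tilde O(1)$ for some pair of rooms. By a Chernoff bound, each room is visited $\tilde O((1+d/M')/\eta)=\tilde O(n)$ times.

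**Splitting.** For each proposed probe, every room makes two series of $\tilde O(1)$ reads on its support. Pairing the first series of $j$ with the second series of $k$ estimates $\langle u,\mu_{jk}\rangle$, for all $j,k$, to any required accuracy $1/\tilde O(1)$.

Apply Lemma A.1 to the vectors $(\langle u,\mu_{jk}\rangle)_k$, which depend only on the type of $j$. By symmetry $\mu_{j'j'}=0$. For the good probe, the vectors of $j$ and $j'$ therefore differ by $1/\tilde O(1)$ at $k=j'$, and the part splits.

**Estimating.** After at most $2L$ tests, no part splits. By convexity, the mean $\bar\theta$ of each part satisfies $\sum_j\|\theta_j-\bar\theta\|_\Pi^2\le(M'+d)/(4Ln)$.

Let $\pi_0\in\Pi$ maximise $\sum_x\log\omega^\pi(x)$, omitting coordinates that vanish on all of $\Pi$. First-order optimality gives $\sum_x\omega^\pi(x)/\omega^{\pi_0}(x)\le d$ for every $\pi\in\Pi$. Read every room with $\pi_0$ and $w_x=\omega^{\pi_0}(x)$, and average over the part. Put $0$ on the coordinates with $w_x<K^{-1/4}$.

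With length $b=CL\ell^2n$, the squared error in estimating $\bar\theta$ is at most $\ell^2d/(M'b)+K^{-1.04}\le d/(4LnM')$. Combining the two errors and summing over at most $L$ parts proves the claim. □

**Lemma C.3.** *Given rooms of one class, at most $L$ candidate vectors, and $r$ with $1/(\mathsf pK)\le r^2\le\mathsf p/K$, one round of $\tilde O(1/r^2)$ visits per room gives a safe partition and a candidate for each part. The candidate $\hat\theta_j$ assigned to room $j$ satisfies*

$$\|\theta_j-\hat\theta_j\|_\Pi\le3\min_{\theta\text{ a candidate}}\|\theta_j-\theta\|_\Pi+r.$$

*A later room whose type was present can be placed in its part at the same cost.*

*Proof.* For each difference $\delta$ of two candidates with $\|\delta\|_\Pi>0$, take a policy $\pi$ attaining the seminorm. Form the functional $\theta\mapsto\sum_x\omega^\pi(x)\delta(x)\theta(x)/\|\delta\|_\Pi$. Let $F(\theta)$ list these functionals. Then $\|F(\theta)\|_\infty\le\|\theta\|_\Pi$, with equality on differences of candidates.

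Reads of length $\tilde O(1/r^2)$ estimate $F(\theta_j)$ within $e=r/(14L)$. Apply Lemma A.1. In each part, fix one estimate $\hat F$. It is within $r/2$ of $F(\theta_j)$ for every $j$ in the part. Choose the candidate $\hat\theta$ minimising $\|F(\hat\theta)-\hat F\|_\infty$. For any candidate $\theta$,

$$\|\hat\theta-\theta\|_\Pi\le2\|F(\theta)-\hat F\|_\infty\le2\|\theta-\theta_j\|_\Pi+r.$$

The triangle inequality finishes the proof. □

## D PROOFS OF THEOREMS 4.1 AND 4.2

### D.1 Refining a Room

A vector $\hat\theta$ defines the estimate $\hat u(\pi)=v_Q^\pi+\langle\omega^\pi,\hat\theta\rangle$ on $\Pi_Q$, with gap $\hat g$. We call $\hat\theta$ $E$-faithful for room $j$ if $\hat u$ is $E$-faithful to $u_j$. The zero vector is $\tau_0$-faithful for every room, for some $\tau_0=\mathsf p/\sqrt K$.

A *step at tolerance $\tau$* explores with $\Pi=\{\pi\in\Pi_Q:\hat g(\pi)\le\tau\}$, replaces $\hat\theta$ by a new vector $\hat\theta'$, and halves $\tau$. By (2), policies in $\Pi$ have gap at most $2\tau+3E$ for $u_j$.

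For any $\pi\in\Pi_Q$, the mixture with weight $\tau/(\tau+\hat g(\pi))$ on $\pi$, and the rest on a maximiser of $\hat u$, lies in $\Pi$. With $\delta=\theta_j-\hat\theta'$, Cauchy–Schwarz gives

$$|\langle\omega^\pi,\delta\rangle|\le\sqrt{\nu\|\delta\|_\Pi^2\,\frac{\tau+\hat g(\pi)}{\tau}}\le\frac{\tau+\hat g(\pi)}{16}+\frac{4\nu\|\delta\|_\Pi^2}{\tau}.$$

By (2), the new vector is therefore $E'$-faithful, with

$$E'=\frac E8+\frac\tau{16}+\frac{4\nu\|\theta_j-\hat\theta'\|_\Pi^2}{\tau}.\tag{9}$$

### D.2 Phases

Let $D=m+d$ for Theorem 4.1. For Theorem 4.2, let $D=m+d\sum_{j\in J}\nu_j$, which is at most $m+3Wd$ by (5).

At the start of the phase with accuracy $\varepsilon$, each room has an $E_j$-faithful vector, and

$$\sum_{j\in y}E_j\le\frac{g(y)+\varepsilon}{40}\qquad\text{for every route }y\text{ in }J.\tag{10}$$

This holds initially with zero vectors and $\varepsilon=40m\tau_0$. The accuracy halves after each phase, and the phases stop once $\varepsilon<\sqrt{D/K}$. If the $K$ episodes run out earlier, the regret is only smaller.

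Let $\hat v_j$ be $\max\hat u_j$ rounded to a multiple of $1/K$. Call a maximiser of $\hat u_j$ the *default policy* of room $j$. By (2), (6) and (10), $\sum_{j\in y}\log\hat v_j$ is $\varepsilon$-faithful to $\log V(y)$. Denote its gap by $\hat g(y)$, and extend gaps linearly to distributions over routes.

Take weights $\lambda_j\ge1$ with sum $\Lambda=\tilde O(D)$, specified below. Let $z$ be a distribution over routes in $J$ that minimises

$$\hat g(z)-\frac\varepsilon\Lambda\sum_{j\in J}\lambda_j\log z_j,\tag{11}$$

where $z_j$ is the probability that the route contains $j$. Ties are broken by a fixed rule. First-order optimality gives, for every route $y$ in $J$,

$$\frac\varepsilon\Lambda\sum_{j\in y}\frac{\lambda_j}{z_j}\le\hat g(y)-\hat g(z)+\varepsilon.$$

Hence $\hat g(z)\le\varepsilon$, $g(z)\le5\varepsilon$ and $z_j\ge1/\mathsf p$. Set $\tau_j=\varepsilon\big(\lambda_j/(\Lambda z_j)+\nu_j\big)$. By (2) and (5),

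$$\sum_{j\in y}\tau_j\le6\big(g(y)+\varepsilon\big),\qquad\sum_jz_j\tau_j\le4\varepsilon.\tag{12}$$

Let $c_1=1/1000$. We will implement each phase so that:

**(P1)** The new vectors have $E_j\le c_1\tau_j+\Delta_j$, where $\Delta_j\ge0$ and $\sum_j\Delta_j\le c_1\varepsilon$.

**(P2)** The phase uses $\tilde O(D/\varepsilon^2)$ episodes, each with a route distributed as $z$.

**(P3)** The gaps for $u_j$ of the policies used in reads, summed over visits, are $\tilde O(D/\varepsilon)$ in expectation.

These properties imply the theorems. By (12), (P1) restores (10) with $\varepsilon/2$. An episode has regret at most $g(y)+\sum_{j\in y}\mathrm{gap}_j(\pi_j)$. Rooms with no pending read use their default policies from the start of the phase. By (6) and (10), an episode then costs $O(\varepsilon)$ in expectation, beyond the cost counted in (P3).

Each phase thus costs $\tilde O(D/\varepsilon)$, and these costs sum to $\tilde O(\sqrt{DK})$. Afterwards, the best estimated route with default policies costs $O(\sqrt{D/K})$ per episode.

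Both implementations process $\tilde O(1)$ sets of rooms, one after another. Each set lies in one class and has a *weight* $\lambda$ and a dyadic *level* $\zeta$, with $z_j\ge\zeta$ for its rooms. A round of $n$ visits per room is completed by $8n/\zeta$ episodes drawn independently from $z$. Steps are performed until the tolerance is at most

$$\tau^*=c_1\varepsilon\Big(\frac{\lambda}{2\Lambda\zeta}+\nu\Big),\qquad\text{which satisfies}\qquad\frac{\lambda\nu}{(\tau^*)^2}\le\frac{C\Lambda\zeta}{\varepsilon^2}.\tag{13}$$

There are at most $\ell$ phases, $\ell$ levels and $\ell$ tolerances.

### D.3 Proof of Theorem 4.1

**A shared tree.** Each class has a tree that persists across phases. A node holds a tolerance $\tau$ and a vector. It corresponds to a set of types, unknown to the learner, for which that vector is $\tau$-faithful. The root holds $(\tau_0,0)$ and corresponds to the label of the class. The children of a node partition its types and have half its tolerance.

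Every room starts at its root, and some rooms later become *marked*. The unmarked rooms at one node form a *pool*. The marked rooms of one class form another pool. There are at most $2L\ell$ pools.

**Weights.** Rank the rooms in each pool and set $\lambda_j=1+d/\mathrm{rank}(j)$. Then $\Lambda=\tilde O(m+d)$, and $\Lambda$ does not depend on the rankings. Minimise (11) jointly over $z$ and the rankings. By the rearrangement inequality, rooms are ranked in order of decreasing $z_j$.

For each pool and level $\zeta$, form the set $\mathcal I=\{j\text{ in the pool}:z_j\ge\zeta\}$. If it is nonempty, give it weight $\lambda=1+d/|\mathcal I|$. The *own set* of room $j$ is the one with $\zeta\le z_j<2\zeta$. It has at least $\mathrm{rank}(j)$ members, so its target satisfies $\tau^*\le c_1\tau_j$.

Let $M_0=CL^3\ell^4$. A set is *large* if it comes from an unmarked pool and has at least $M_0$ rooms. At the end of the phase, the rooms of all other sets are marked. There are at most $2L\ell^3$ sets in the whole run, so at most $M_1=2L\ell^3M_0$ rooms are ever marked.

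Call a large set *balanced* if every type of its node occurs in it at least $|\mathcal I|/(2L)$ times. Assume for now that all large sets are balanced. Then, in any set, each type that occurs does so at least $|\mathcal I|/M_1$ times.

**Processing a set.** The rooms of a large set walk down the tree from their node, until their tolerance is at most $\tau^*$.

At a node without children, perform a step. Apply Proposition C.2 to the arriving rooms with $n=64^2M_1\lambda\nu/\tau^2$. Every type of the node is present, and it is within $\tau/(64\sqrt\nu)$ of a returned vector. Apply Lemma C.3 to these vectors with $r=\tau/(16\sqrt\nu)$, and make its parts the children. Each type is within $\tau/(8\sqrt\nu)$ of its new vector, so (9) gives $E'\le\tau/2$.

At a node that already has children, place the rooms using the last statement of Lemma C.3. A set that is not large is processed in the same way, but in a temporary tree grown from a copy of the root.

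Each room takes its new vector from the walk of its own set. If it remains unmarked, it moves to the node it reached in that walk. This gives (P1) with $\Delta_j=0$.

At tolerance $\tau$, each room needs $\tilde O(\lambda\nu/\tau^2)$ visits, so (13) gives (P2). Each visit has gap at most $5\tau$. Since $\tau>\tau^*\ge c_1\varepsilon\nu$, these visits cost

$$\tilde O\big((|\mathcal I|+d)\nu/\tau\big)=\tilde O\big((m+d)/\varepsilon\big),$$

which gives (P3).

**Balance.** The sets are selected using data, so their types need not be independent. However, the selection depends on the data only through a short *record*, consisting of:

- The labels and their nominal values.
- The sets of types at the nodes of the shared trees.
- For each phase and set, the rounded values $\hat v_j$. These are given per final node for a large set, and per type for the other sets.

All partitions are safe, so the values are indeed constant on each type within a set. There are at most $\exp(C'L^2\ell^4)$ records, where $C'$ does not depend on $M_0$.

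Fix a record. Given $\phi$, we can compute $J$ by Lemma B.1(iii), and then the pools, distributions $z$ and sets of all phases. This simulation uses neither the library nor any sample. Stop it if it becomes undefined or exceeds the bounds above on the number of sets.

The simulation examines the type of an unmarked room only by asking for its label, and then repeatedly asking which child contains it. Let $\phi$ be uniform. Conditionally on all answers before a phase, the types in each unmarked pool are independent and uniform on the types of its node, and the sets of the phase are determined. By a Chernoff bound, a large set is unbalanced with probability at most $Le^{-M_0/(8L)}$.

Let $\Phi$ contain the assignments for which every large set is balanced, in the simulation of every record. If the constant in $M_0$ is large enough, a union bound gives $|\Phi|\ge(1-1/K)L^m$.

Finally, take $\phi\in\Phi$ and any library, and argue by induction over the phases. Up to the choice of sets in the current phase, the real run agrees with the simulation of some record. Its large sets are therefore balanced. The phase then works as described above, and its outcome extends the record. Hence (P1)–(P3) hold in every phase. □

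### D.4 Proof of Theorem 4.2

A type may now be rare. We estimate each type to an accuracy that improves with its number of rooms, so that rare types cause little total error.

Set $\lambda_j=1+d\nu_j$, so that $\Lambda\le D$. For each class and level, let $\mathcal I=\{j\text{ in the class}:\zeta\le z_j<2\zeta\}$, with weight $\lambda=1+d\nu$. Then $\tau^*\le c_1\tau_j$ for $j\in\mathcal I$, and (12) gives $|\mathcal I|\zeta\tau^*\le\varepsilon$.

Start with a single part $\mathcal I$, the zero vector and tolerance $\tau_0$. We maintain a safe partition of $\mathcal I$, with one vector per part, such that

$$E_j\le\tau+\Delta_j,\qquad\sum_{j\in\mathcal I}\Delta_j\le\frac{c_1\varepsilon}{L\ell}.\tag{14}$$

There are at most $L\ell$ sets, so (14) at the final tolerance gives (P1). At tolerance $\tau$, use the budget

$$N=CL^2\ell^2\cdot\frac\Lambda{\varepsilon^2}\cdot\frac{\tau^*}\tau$$

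and perform the following step on each part.

**Sampling routes.** For every power of two $1\le q\le2\ell/\zeta$, draw $\lceil\ell^2\rceil q$ routes from $z$. For each drawn route, apply Proposition C.2 with $n=N/q$ to the rooms of the part on that route. This is done by playing the route $\tilde O(n)$ times. By (5), there are at most $3/\nu$ such rooms, so $M+d\le3\lambda/\nu$.

Around each returned vector, put a ball of squared radius $3\lambda/(\nu nM')$, where $M'$ is the number of rooms to which the vector was assigned. Every ball contains the true vector of some type.

Suppose type $i$ has $k_i$ rooms in the part, and let $h$ be the number of them on a random route. Since $\sum_{t\le m}\Pr(h\ge t)=\mathbb Eh\ge\zeta k_i$, some $t\le k_i$ has $t\Pr(h\ge t)\ge\zeta k_i/\ell$. Let $q$ be the least power of two with $q\Pr(h\ge t)\ge1$. Then $t\ge q\zeta k_i/(2\ell)$, and in particular $q\le2\ell/\zeta$.

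One of the routes drawn for this $q$ contains at least $t$ rooms of type $i$. Both the radius of their ball and the distance from its centre to their true vector are at most $r_i$, where

$$r_i^2=\frac{6\ell\lambda}{\nu N\zeta k_i}.$$

**Sorting.** Scan all the balls by increasing radius, keeping each one that is disjoint from those already kept. At most $L$ balls are kept, and type $i$ is within $3r_i$ of a kept centre. Apply Lemma C.3 to the whole part, with these centres and $r=\tau/(16\sqrt\nu)$.

A room of type $i$ ends within $9r_i+r$ of its new vector. By (9),

$$E_j'\le\frac\tau2+\frac{\Delta_j}8+\frac{648\,\nu r_i^2}{\tau}.$$

Each type lies in only one part. Summed over $\mathcal I$, the last term is therefore at most $3888L\ell\lambda/(N\zeta\tau)$. By (13) and the choice of $N$, this is at most $c_1\varepsilon/(2L\ell)$. Thus (14) is preserved.

**Cost.** By (13), sorting needs $\tilde O(\nu/\tau^2)=\tilde O(N\zeta)$ visits per room. The step therefore uses $\tilde O(N)=\tilde O(D/\varepsilon^2)$ episodes, which gives (P2).

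Including the sampled routes, each room of $\mathcal I$ spends $\tilde O(N\zeta)$ visits on reads in expectation. Each such visit has gap at most $5\tau+3\Delta_j$. The total is

$$\tilde O(N\zeta)\big(|\mathcal I|\tau+\varepsilon\big)=\tilde O(D/\varepsilon),$$

which gives (P3). □

## E PROOF OF THEOREM 4.3

Arrange the states of a room in a chain. In every state but the last, one action moves to the next state. Every other action is an *arm*, which ends the visit in success or failure. There are $B_0=S(A-1)+1\ge\max(2,d/2)$ arms.

We use the standard bandit argument of Auer et al. (2002). Let all arms fail with probability $p\le1/4$, except one good arm, chosen uniformly among $B\ge2$ of them, which fails with probability $p-\Delta$. Suppose there are $n$ pulls and $\Delta=\frac18\sqrt{pB/n}\le p/2$.

The divergence from $\mathrm{Bernoulli}(p)$ to $\mathrm{Bernoulli}(p-\Delta)$ is at most $4\Delta^2/p$. Compare with the instance that has no good arm. By Pinsker's and Jensen's inequalities, the expected number of good pulls is at most

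$$\frac nB+n\sqrt{\frac{2\Delta^2n}{pB}}\le\frac{3n}4.$$

So at least $n/4$ pulls are bad in expectation. In each application below, $K\ge md$ ensures $\Delta\le p/2$.

On the corridor, take $p=1/(4m)$. Transitions are deterministic apart from failures, so we may assume that the learner chooses an arm for every room before the episode. We reveal the outcomes of all these arms, which can only help it. Each bad choice costs at least $3\Delta/4$.

**(a)** First, let type $i\in\{1,2\}$ have good arm $i$. For uniform $\phi$, the rooms are independent problems with $B=2$ and $n=K$. The regret is at least $cmK\sqrt{p/K}\ge c'\sqrt{mK}$.

Second, give both types the same good arm, chosen uniformly among all arms. This is a single problem with $B=B_0$ and $n=mK$. The regret is at least $c\sqrt{pB_0mK}\ge c'\sqrt{dK}$. The larger of the two bounds proves (a).

**(b)** Take $W$ parallel rooms, followed by $m-W$ rooms that always succeed. Among the parallel rooms, use $p=1/4$ and a single good arm. There are at most three types, and the width is at most $W$. With $B=WB_0$ and $n=K$, the regret is at least $c\sqrt{WdK}$. The corridor has width $1$ and gives $c\sqrt{mK}$. The larger bound proves (b).

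**(c)** Give each room of the corridor its own independent good arm. With $B=B_0$ and $n=K$, the regret is at least $cmK\sqrt{pB_0/K}\ge c'\sqrt{mdK}$.

In all these instances $V^*\ge3/4$. □
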